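# Loops of Heads: Symmetries of Multi-Head Attention with Arbitrarily Many Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the symmetries of multi-head attention when the number of heads is unbounded. Finitely many distinct heads are linearly independent, a fact that underlies the design of neural functional networks (NFNs) for transformers. We show that independence fails for a continuum of heads: if the keys travel around a closed curve and the values are tangent to it, the heads cancel on every input. We then prove that these loops generate all linear relations among heads with bounded query-key matrices. Independence survives on every set of query-key matrices of length zero, and the largest independent affine family has dimension $2D-1$, where $D$ is the token dimension. The new symmetries also affect ordinary layers. For bounded $h$-head layers whose heads are a constant distance apart, the smallest possible output distance is $e^{-\Theta(h)}$. Finally, we classify the head-pooled polynomial NFN layers that depend continuously on the attention map, uniformly in $h$, and show that they are universal for functionals with this property.

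## 1 Introduction

A neural functional network reads the weights of another network and predicts something about it (Navon et al., 2023; Zhou et al., 2023). Many weights describe the same function, so its design starts from a description of that redundancy.

For transformers, this description is due to Tran et al. (2025). They proved that attention heads with distinct query-key matrices are linearly independent. From this they deduced that a generic multi-head attention has no symmetries beyond permuting the heads and changing bases inside each head. Their Transformer-NFN pools over heads by summation, so one set of its parameters applies to any number of heads.

This raises a question: **does the independence of heads hold uniformly in the number of heads, and if not, which symmetries are missing?** We answer it by studying layers with infinitely many heads, and then transfer the answer to finite layers and to NFNs.

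### 1.1 Background

**Multi-head attention.** Fix $D\ge2$ and $1\le D_k,D_v\le D$. Vectors are columns, and $\mathcal M=\mathbb R^{D\times D}$ carries the Frobenius norm $|\cdot|$. For $X=[X_1,\dots,X_L]^\top\in\mathbb R^{L\times D}$ and $A\in\mathcal M$, put
$$f(X;A)=\operatorname{softmax}(XAX^\top)X .$$
Weights $U$ with $h$ heads define the map
$$\operatorname{MultiHead}(X;U)=\sum_{s=1}^h f(X;A_s)B_s,\qquad A_s=\frac{W^{(Q,s)}(W^{(K,s)})^\top}{\sqrt{D_k}},\quad B_s=W^{(V,s)}W^{(O,s)} .$$
Theorem 3.1 of Tran et al. (2025) states that if this map vanishes and the $A_s$ are distinct, then every $B_s$ is zero.

**Head measures.** Each output coordinate involves only one column of the matrices $B_s$, so we treat one column at a time. A *head measure* is a finite $\mathbb R^D$-valued Borel measure $\mu$ on $\mathcal M$. We write $|\mu|$ for its total variation measure and set
$$F(X;\mu)=\int f(X;A)\,d\mu(A)\in\mathbb R^L .$$
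Column $c$ of $\operatorname{MultiHead}(X;U)$ is $F(X;\mu_U^c)$, where $\mu_U^c=\sum_s(B_se_c)\delta_{A_s}$. General head measures describe mean-field layers.

We call $\mu$ a *relation* if $F(X;\mu)=0$ for all $X$ of all lengths. Passing from $U$ to its head measures already removes permutations and changes of basis, so the relations are exactly the remaining redundancy. The theorem of Tran et al. says that no nonzero relation has finite support.

### 1.2 Contribution

1. We exhibit relations carried by closed curves of heads and prove that they generate all compactly supported relations.
2. We find two sharp dimension thresholds. No relation gives mass to a set of length zero, and affine families of heads can be independent up to dimension $2D-1$ but no further.
3. We prove that $\Theta(h)$ bits of output accuracy are necessary and sufficient to determine a bounded $h$-head layer to constant accuracy.
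4. We determine the head-pooled polynomial NFN layers that respect the new symmetries. They are given by an explicit parameter-sharing rule, and they are universal uniformly in $h$.

**Organization.** Section 2 reviews related work. Section 3 describes the relations, and Section 4 gives the dimension thresholds. Section 5 treats finitely many heads, and Section 6 treats NFNs. The proofs are in the supplement.

## 2 Related Work

**Symmetries of attention.** Kim & Kim (2026) and Ông & Bökman (2026) sharpened the independence theorem by showing that three tokens suffice. Tran et al. (2026) studied the effect of positional encodings. These results concern finitely many heads. Kim & Kim also prove a stability bound whose constant depends on the target layer. Our Theorem 4.1 extends three-token independence from finite sets to all sets of length zero, and Theorem 5.1 holds uniformly over bounded layers without a separation assumption.

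**Infinitely wide networks.** Layers with a distribution of heads are used to analyze training (Barboni et al., 2026; Huan & Yuan, 2026; Herty & Liu, 2026). Barboni et al. reduce injectivity of the tangent kernel to independence of log-sum-exp functions. That is independence across inputs, the transpose of our problem, and we use the same log-sum-exp structure. For two-layer perceptrons, Sonoda et al. (2021) described the null space of the integral representation.

**Integral geometry.** Our first step reduces attention to a Radon-type transform related to the X-ray transform of John (1938). The example in Theorem 5.1 is an instance of the mean value theorem of Ásgeirsson (1937). Smirnov (1994) decomposed a single divergence-free measure into curves. Here a whole family of projections is divergence-free, and the task is to recover curves in the space being projected.

**Expressivity of NFNs.** Dayan et al. (2026) prove universality for function-space functionals on a fixed architecture, and Sarangi et al. (2026) identify attention maps from finitely many probes. Our notion of stability follows the principle of Levin et al. (2025) that transfer across sizes is continuity on a limit space.

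## 3 Relations among Infinitely Many Heads

Let $\pi_x(A)=A^\top x$ and $\Lambda_X(z)=\log\sum_je^{z\cdot X_j}$. Then
$$\text{row } l \text{ of } f(X;A)\ =\ \nabla\Lambda_X(\pi_{X_l}A)^\top. \tag{1}$$
A query therefore sees only a projection of the head measure, and tests it only against gradients. Write $\pi_x\mu$ for the image of $\mu$ under $\pi_x$. Write $m_{x,w}$ for the image of the scalar measure $w\cdot\mu$ under $A\mapsto x^\top Aw$.

**Proposition 3.1 (Criterion for relations).** *Let $\mu$ be a head measure and $L\ge3$. The following are equivalent:*

1. *$\mu$ is a relation.*
2. *$F(X;\mu)=0$ for all $X$ of length $L$.*
3. *$m_{x,w}=0$ for all $x,w\in\mathbb R^D$.*
4. *$\operatorname{div}(\pi_x\mu)=0$ as a distribution, for all $x\in\mathbb R^D$.*

**Definition 3.2 (Loop of heads).** Let $A_0\in\mathcal M$ and $u\in\mathbb R^D\setminus\{0\}$, and let $\gamma\colon[0,1]\to\mathbb R^D$ be a closed piecewise $C^1$ curve. The associated *loop* is the head measure
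$$\int_0^1\gamma'(t)\,\delta_{A_0+u\gamma(t)^\top}\,dt .$$

Every loop is a relation. Indeed, by (1) its output at a query $x$ is
$$\int_0^1\nabla\Lambda_X\big(A_0^\top x+(u\cdot x)\gamma(t)\big)\cdot\gamma'(t)\,dt ,$$
which is the integral of a gradient field around a closed curve.

*Remark 1 (Loops in terms of weights).* Let one column of $W^{(K)}$ follow $\gamma(t)$, let one column of $W^{(V)}$ equal $\gamma'(t)$, and set the other columns of $W^{(V)}$ to zero. Keeping the remaining weights fixed gives a loop, so loops exist for all $D_k$ and $D_v$. If $\gamma$ is an open arc, the resulting layer depends only on its endpoints.

The main theorem says that nothing else is needed. We write $\partial_{pa}=\partial/\partial A_{pa}$.

**Theorem 3.3 (Loops generate all relations).** *Let $\mu=(\mu_1,\dots,\mu_D)$ be a head measure supported in a compact convex set $\mathcal C\subset\mathcal M$. The following are equivalent:*

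1. *$\mu$ is a relation.*
2. *There are distributions $\omega_{pab}=-\omega_{pba}$, supported in $\mathcal C$, such that $\mu_b=\sum_{p,a}\partial_{pa}\omega_{pab}$ for every $b$.*
3. *For every $\rho\in C_c^\infty(\mathcal M)$, the convolution $\mu*\rho$ is an integral of loops lying in $\mathcal C+\operatorname{supp}\rho$.*

An *integral of loops* means $\int\ell_y\,d\lambda(y)$, where each $\ell_y$ is a finite sum of loops and $\int|\ell_y|(\mathcal M)\,d\lambda(y)<\infty$.

## 4 Dimension Thresholds for the Independence of Heads

A loop is one-dimensional, and no relation can be thinner. Let $\mathcal H^1$ denote length, that is, one-dimensional Hausdorff measure.

**Theorem 4.1 (Independence on sets of length zero).** *If $\mu$ is a relation and $E\subset\mathcal M$ is a Borel set with $\mathcal H^1(E)=0$, then $|\mu|(E)=0$.*

The relation need not be concentrated on $E$. The heads in $E$ are thus identifiable even in the presence of an arbitrary continuum of other heads.

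**Corollary 4.2 (Minimal representations).** *Let $\mu$ be concentrated on a set of length zero, for instance a finite set. If $F(\cdot\,;\mu')=F(\cdot\,;\mu)$, then $|\mu'|=|\mu|+|\mu'-\mu|$. In particular, $\mu$ is the unique head measure of least total variation that represents its map.*

Structured families of heads can remain independent in higher dimension.

**Theorem 4.3 (Independence on affine families).**

1. *In an affine subspace of $\mathcal M$ of dimension at least $2D$, every nonempty relatively open set supports a nonzero compactly supported relation.*
2. *The Hankel matrices, which form a subspace of dimension $2D-1$, support no nonzero compactly supported relation.*

## 5 Approximate Symmetries of Finitely Many Heads

Let $\mathcal U_R$ be the set of weights, with any number of heads, such that $\max_s|A_s|\le R$ and $\sum_s|B_s|\le R$. We compare weights in two ways:
$$d_{\rm out}(U,U')=\sup_{X,l,c}\big|\operatorname{MultiHead}(X;U)_{lc}-\operatorname{MultiHead}(X;U')_{lc}\big|,$$
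$$d_{\rm head}(U,U')=\sup_g\Big|\sum_sg(A_s)B_s-\sum_sg(A_s')B_s'\Big| .$$
Here $X$ ranges over sequences of any length with tokens in the unit ball, and $g$ ranges over $1$-Lipschitz functions $\mathcal M\to[-1,1]$. The second quantity is the bounded-Lipschitz distance, the usual analogue of Wasserstein distance for signed measures.

**Theorem 5.1 (Accuracy needed to identify $h$ heads).**

1. *There is $C=C(D,R)$ with the following property. If $U,U'\in\mathcal U_R$ have at most $h$ heads each and $d_{\rm out}(U,U')\le\varepsilon$, where $0<\varepsilon<1$, then*
$$d_{\rm head}(U,U')\le C\sqrt{\frac{h}{\log(1/\varepsilon)}} .$$
2. *Let $D_k\ge2$ and $\theta_s=2\pi s/h$. Define $h$-head layers $U_h^\pm\in\mathcal U_{\sqrt D}$ by*
$$A_s^\pm=\operatorname{diag}\left(\begin{pmatrix}\cos\theta_s&\mp\sin\theta_s\\ \sin\theta_s&\pm\cos\theta_s\end{pmatrix},I_{D_k-2},0\right),\qquad B_s^\pm=\frac1h\operatorname{diag}(I_{D_v},0).$$
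*Then $|A_s^+-A_{s'}^-|=2$ for all $s,s'$, and*
$$d_{\rm head}(U_h^+,U_h^-)\ge2,\qquad d_{\rm out}(U_h^+,U_h^-)\le30\cdot3^{-h}.$$

Consequently, for fixed $D$, $D_k\ge2$ and $R\ge\sqrt D$, the infimum of $d_{\rm out}$ over $h$-head pairs with $d_{\rm head}\ge1$ is $e^{-\Theta(h)}$.

*Remark 2 (Rotations and reflections).* Both layers in item 2 have distinct heads of maximal rank and outputs of order one. For $h=32$ their outputs differ by less than $2\cdot10^{-14}$. Now consider
$$\Delta(U)=\sum_s\big((A_s)_{11}(A_s)_{22}-(A_s)_{12}(A_s)_{21}\big)(B_s)_{11} .$$
This polynomial is invariant under permutations and changes of basis. By the independence theorem, it is even determined by the attention map. Nevertheless, $\Delta(U_h^\pm)=\pm1$ for every $h$.

## 6 Stable Polynomial NFNs for Attention

Remark 2 shows that an exactly invariant NFN can give very different answers on layers with almost identical outputs. We now determine the layers that avoid this.

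**Definition 6.1 (Stability).** A real-valued function $I$ of weights with any number of heads is *stable* if it is uniformly continuous with respect to $d_{\rm out}$ on every $\mathcal U_R$. A *head-pooled polynomial layer* is a map $I(U)=\sum_s\varphi(A_s,B_s)$, where $\varphi$ is a polynomial.

**Theorem 6.2 (Classification and universality).**

1. *A head-pooled polynomial layer is stable if and only if it is a finite linear combination of the maps*
$$I_{k,x,w,c}(U)=\sum_s(x^\top A_sw)^k\,w^\top B_se_c,\qquad k\ge0,\quad x,w\in\mathbb R^D,\quad 1\le c\le D.$$
2. *Every stable function is, on each $\mathcal U_R$, a uniform limit of polynomials in these maps.*

*Remark 3 (Parameter sharing).* Equivalently, a stable layer is a sum over finitely many $k$ of terms
$$\sum_{p,a,c}\Phi^{p_1\dots p_k;\,c}_{a_0a_1\dots a_k}\sum_s(A_s)_{p_1a_1}\cdots(A_s)_{p_ka_k}(B_s)_{a_0c},$$
where $\Phi$ is symmetric in $p_1,\dots,p_k$ and, separately, in $a_0,\dots,a_k$. The value index $a_0$ must be symmetrized together with the key indices. Invariance under permutations and changes of basis does not impose this rule.

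## 7 Conclusion

The independence of attention heads holds on sets of length zero and fails on curves. For bounded query-key matrices, loops account for the entire failure. In finite layers the new relations appear as approximate symmetries of accuracy $e^{-\Theta(h)}$, and respecting them determines a parameter-sharing rule for NFNs.

The results concern one attention layer without positional encoding, and the constant in Theorem 5.1 depends on $D$. The loops in Theorem 3.3 may pass through matrices of any rank. We leave open whether loops of rank at most $D_k$ generate every relation supported in rank at most $D_k$. Theorems 5.1 and 6.2 do not depend on the answer.

---

# Supplement to "Loops of Heads"

## A Relations among Infinitely Many Heads

### A.1 Proof of Proposition 3.1

The implication $(1)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(3)$. We use the repeated-token input of Tran et al. (2025). Let $X=[x,x+w,\dots,x+w]^\top$ and $n=L-1\ge2$. The first row of $f(X;A)$ is the transpose of
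$$x+\sigma_n(x^\top Aw)\,w,\qquad \sigma_n(s)=\frac{ne^s}{1+ne^s}.$$
Taking $w=0$ gives $\mu(\mathcal M)=0$. Replacing $x$ by $tx$ then gives $\int\sigma_n(ts)\,dm_{x,w}(s)=0$ for all real $t$. Lemma A.1 below yields $m_{x,w}=0$.

$(3)\Rightarrow(4)$. The Fourier transform of $\operatorname{div}(\pi_x\mu)$ at $w$ is $i\int e^{-is}dm_{x,w}(s)$, which is zero.

$(4)\Rightarrow(1)$. Let $\chi\in C_c^\infty(\mathbb R^D)$ equal $1$ near $0$. Since $\Lambda_X$ is Lipschitz, the gradients of $\chi(z/n)\Lambda_X(z)$ are uniformly bounded. They converge pointwise to $\nabla\Lambda_X$ as $n\to\infty$. Hence $\int\nabla\Lambda_X\cdot d(\pi_x\mu)=0$ for every $x$, and equation (1) finishes the proof. ∎

**Lemma A.1.** *Let $n\ge2$, and let $m$ be a finite signed measure on $\mathbb R$ with $\int\sigma_n(ts)\,dm(s)=0$ for all real $t$. Then $m=0$.*

*Proof.* Taking $t=0$ gives $m(\mathbb R)=0$. Restrict $m$ and $\operatorname{sign}(s)m$ to $s\neq0$, and let $m_+$ and $m_-$ be their images under $s\mapsto\log|s|$. Put $g_\pm(r)=\sigma_n(e^r)\pm\sigma_n(-e^r)$. Adding and subtracting the identities for $t=\pm e^r$ shows that $\int g_\pm(r+r')\,dm_\pm(r')$ is constant in $r$. Therefore
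$$\int g_\pm'(r+r')\,dm_\pm(r')=0 .$$
The functions $g'_\pm$ decay exponentially at both ends. They are nonzero, because $g_+$ goes from $2n/(n+1)\ne1$ to $1$ and $g_-$ goes from $0$ to $1$. Their Fourier transforms are thus real-analytic with isolated zeros. The continuous Fourier transforms of $m_\pm$ then vanish on a dense set, so $m_\pm=0$. Hence $m$ is concentrated at $0$, and it has total mass zero. ∎

### A.2 Proof of Theorem 3.3

We use the following division theorem.

**Theorem (Hörmander, 1990, Theorem 7.6.11).** *Let $Q$ be a matrix of polynomials on $\mathbb C^n$. Let $\phi$ be plurisubharmonic, with $|\phi(z)-\phi(z')|$ bounded for $|z-z'|<1$. If $v$ is an entire vector function with $\int|Qv|^2e^{-\phi}<\infty$, then there is an entire $v'$ with $Qv'=Qv$ and $\int|v'|^2e^{-\phi}(1+|z|^2)^{-N}<\infty$ for some $N$.*

$(1)\Rightarrow(2)$. For $Z\in\mathbb C^{D\times D}$, let $\hat\mu(Z)=\int e^{-i\langle Z,A\rangle}d\mu(A)$, where $\langle Z,A\rangle=\sum Z_{pa}A_{pa}$. Lemma A.2 below, evaluated at $-iZ$, gives entire functions $v_{pab}=-v_{pba}$ such that
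$$\hat\mu_b(Z)=\sum_{p,a}iZ_{pa}\,v_{pab}(Z). \tag{2}$$
This is a linear system with polynomial coefficients in the unknowns $(v_{pab})_{a<b}$.

Let $H$ be the support function of $\mathcal C$, so that $|\hat\mu(Z)|\le|\mu|(\mathcal M)e^{H(\operatorname{Im}Z)}$. The weight
$$\phi(Z)=2H(\operatorname{Im}Z)+(D^2+1)\log(1+|Z|^2)$$
is plurisubharmonic and Lipschitz, and $\int|\hat\mu|^2e^{-\phi}<\infty$. By the division theorem, (2) has an entire solution satisfying the stated $L^2$ bound. The mean value inequality on unit balls turns that bound into
$$|v_{pab}(Z)|\le C(1+|Z|)^{N'}e^{H(\operatorname{Im}Z)} .$$
By the Paley–Wiener–Schwartz theorem, each $v_{pab}$ is the Fourier transform of a distribution supported in $\mathcal C$. The real parts of these distributions are the required $\omega_{pab}$.

$(2)\Rightarrow(3)$. The density of $\mu*\rho$ is the sum, over $p$ and $a<b$, of the fields
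$$(\partial_{pa}g)\,e_b-(\partial_{pb}g)\,e_a,\qquad g=\omega_{pab}*\rho .$$
Each $g$ is smooth and supported in $\mathcal C+\operatorname{supp}\rho$. Fix all entries of $A$ except $A_{pa}$ and $A_{pb}$. On the resulting plane, the field is the gradient of $g$ rotated by a right angle.

By Sard's theorem, almost every level set of $g$ in this plane is a finite union of smooth closed curves. By the coarea formula, the field is the integral over the levels of their unit tangents times arc length. Each such curve, with this measure, is a loop with $u=e_p$. Integrating over the fixed entries gives an integral of loops of total mass at most $\int|\nabla g|$.

$(3)\Rightarrow(1)$. By Fubini's theorem, every $\mu*\rho$ is a relation. Let $\rho$ run through an approximate identity and use the continuity of $f(X;\cdot)$. ∎

**Tensor notation.** A tensor $T=(T^{p_1\dots p_k}_{a_0\dots a_k})$ defines a homogeneous polynomial field
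$$[T]_b(Z)=\sum T^{p_1\dots p_k}_{b\,a_1\dots a_k}Z_{p_1a_1}\cdots Z_{p_ka_k}.$$
Call $T$ *paired* if it is invariant under permutations of the pairs $(p_j,a_j)$, $1\le j\le k$. Every homogeneous polynomial field comes from a unique paired tensor. The group $\mathcal S_{k+1}$ permutes the lower indices, and it is generated by the transpositions $\tau_j$ of $a_0$ and $a_j$. A paired tensor that is symmetric in its lower indices is also symmetric in its upper indices.

**Lemma A.2.** *Let $\mu$ be a compactly supported relation and $P(Z)=\int e^{\langle Z,A\rangle}d\mu(A)$. There are entire functions $\Omega_{pab}=-\Omega_{pba}$ with $P_b=\sum_{p,a}Z_{pa}\Omega_{pab}$.*

*Proof.* Suppose $|A|\le R$ on the support of $\mu$. The degree-$k$ part of $P$ is $[T]$, where
$$T^{p_1\dots p_k}_{a_0\dots a_k}=\frac1{k!}\int A_{p_1a_1}\cdots A_{p_ka_k}\,d\mu_{a_0}(A).$$
The entries of $T$ are bounded by $M_k=|\mu|(\mathcal M)R^k/k!$.

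The average of $T$ over $\mathcal S_{k+1}$ is paired, so it is symmetric in both groups of indices. Its contraction with $x^{\otimes k}\otimes w^{\otimes(k+1)}$ equals $\frac1{k!}\int s^k\,dm_{x,w}(s)=0$. By polarization, the average is zero. Thus $T=0$ for $k=0$, and for $k\ge1$,
$$T=\frac1{(k+1)!}\sum_{\varpi\in\mathcal S_{k+1}}(T-\varpi T).$$
Each $\varpi$ is a product of at most $3k$ of the $\tau_j$. Telescoping writes $T-\varpi T$ as a sum of at most $3k$ tensors $(1-\tau_j)T'$, with each $T'$ a permuted copy of $T$.

Such a tensor is antisymmetric in $(a_0,a_j)$. Factoring out $Z_{p_ja_j}$ puts its field in the required form, with coefficients bounded by $2M_k\|Z\|_1^{k-1}$, where $\|Z\|_1=\sum|Z_{pa}|$. So $[T]$ has the required form, with coefficients bounded by $6kM_k\|Z\|_1^{k-1}$. The sum over $k$ converges locally uniformly. ∎

## B Dimension Thresholds

### B.1 Proofs of Theorem 4.1 and Corollary 4.2

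By inner regularity, it suffices to show that $\mu(E)=0$ for every nonempty compact $E$ with $\mathcal H^1(E)=0$. We look for a projection that separates $E$ from almost all other heads, by a Fubini argument of the kind used by Barański et al. (2020).

Fix $A\notin E$, at distance $d>0$ from $E$, and let $\eta>0$. Cover $E$ by subsets $E_j\subset E$ of diameters $r_j$ with $\sum r_j<\eta$, and choose $A_j\in E_j$. Each $A_j-A$ has a column $y_j$ with $|y_j|\ge d/\sqrt D$. If $|x|\le1$ and $\pi_xA\in\pi_xE_j$, then
$$|y_j\cdot x|\le|(A_j-A)^\top x|\le r_j .$$
These slabs have total volume at most $C\eta/d$ in the unit ball. Since $\eta$ is arbitrary, $\pi_xA\notin\pi_xE$ for almost every $x$.

The set $\{(x,A):\pi_xA\in\pi_xE\}$ is closed. By Fubini's theorem, there is an $x$ with $|\mu|\big(\pi_x^{-1}(\pi_xE)\setminus E\big)=0$. For this $x$,
$$\mu(E)=(\pi_x\mu)(\pi_xE).$$
The set $\pi_xE$ is compact and has length zero, and $\pi_x\mu$ is divergence-free. By Lemma B.1, the right side vanishes. This proves the theorem.

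For the corollary, $\mu'-\mu$ is a relation. By the theorem it is singular with respect to $\mu$, so their total variations add. ∎

The following lemma is known and also follows from Smirnov (1994). We include a short proof.

**Lemma B.1.** *A finite divergence-free vector measure $\nu$ on $\mathbb R^D$ vanishes on every compact set $S$ of length zero.*

*Proof.* The projection $S_b$ of $S$ to coordinate $b$ is compact and Lebesgue-null. Choose smooth functions $0\le g_n\le1$, with a common compact support, converging pointwise to the indicator of $S_b$. Their primitives $G_n(t)=\int_{-\infty}^tg_n$ tend to zero uniformly. For $\chi\in C_c^\infty(\mathbb R^D)$,
$$0=\int\nabla\big(\chi(z)G_n(z_b)\big)\cdot d\nu\ \longrightarrow\ \int_{\{z_b\in S_b\}}\chi\,d\nu_b .$$
So the restriction of $\nu_b$ to $\{z_b\in S_b\}$ is zero, and this set contains $S$. ∎

### B.2 Proof of Theorem 4.3

For compactly supported $\mu$, Proposition 3.1 and uniqueness of Laplace transforms show that $\mu$ is a relation exactly when
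$$w\cdot\int e^{x^\top Aw}\,d\mu(A)=0\quad\text{for all }x,w\in\mathbb R^D. \tag{3}$$

*Item 1.* Parametrize the subspace bijectively by $A(y)=A_0+\sum_{j=1}^ny_jM_j$, where $n\ge2D$. The functions $q_j=x^\top M_jw$ are polynomials in the $2D-1$ quantities $x_2/x_1,\dots,x_D/x_1,x_1w_1,\dots,x_1w_D$. Hence $Q(q_1,\dots,q_n)=0$ for some nonzero real polynomial $Q$.

Take a nonzero $\rho\in C_c^\infty(\mathbb R^n)$ supported over the given open set. Let $\mu$ be the image of $e_1\,Q(-\partial)\rho(y)\,dy$ under $y\mapsto A(y)$. It is nonzero, because the Fourier transform of $Q(-\partial)\rho$ is a product of nonzero entire functions. Integration by parts gives
$$\int e^{x^\top Aw}d\mu=e_1\,e^{x^\top A_0w}\,Q(q)\int\rho(y)e^{y\cdot q}dy=0 ,$$
so (3) holds.

*Item 2.* Write $A_{pa}=y_{p+a-1}$ with $y\in\mathbb R^{2D-1}$, and identify vectors with polynomials through their coefficients. Then $x^\top Aw=y\cdot(xw)$, where $xw$ is the product of polynomials. With $P(q)=\int e^{y\cdot q}d\mu(y)$, equation (3) becomes $w\cdot P(xw)=0$.

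Let $q$ have degree $2D-2$ and distinct real roots, and choose $D$ of the roots. Multiplying the corresponding linear factors, with one omitted at a time, gives $D$ divisors of $q$ of degree $D-1$. By Lagrange interpolation they form a basis of $\mathbb R^D$. The vector $P(q)$ is orthogonal to all of them, so it is zero. Such $q$ form a nonempty open set and $P$ is entire. Hence $P=0$ and $\mu=0$. ∎

## C Approximate Symmetries of Finitely Many Heads

In this section, constants $C$ depend only on $D$ and $R$.

### C.1 Proof of Theorem 5.1, item 1

The proof is a quantitative form of Appendix B.1. It uses three lemmas, which are proved afterwards.

Fix a column $c$ and write $\mu=\mu_U^c-\mu_{U'}^c=\sum_jb_j\delta_{A_j}$. There are at most $2h$ terms, with $|A_j|\le R$ and $\sum|b_j|\le2R$. It suffices to bound $\sum_jg(A_j)\,v\cdot b_j$ for a unit vector $v$ and a $1$-Lipschitz $g\colon\mathcal M\to[-1,1]$. Set
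$$N=\tfrac1{16}\log(1/\varepsilon),\qquad\kappa=(h/N)^{2/3},\qquad r=\kappa/h .$$
We may assume $N\ge8h$, since $d_{\rm head}\le2R$ always. Then $1/N\le\kappa\le1/4$ and $(Nr)^{-2}=\kappa$.

**Step 1: a test function.** Fix $\lambda\in[-1,1]$ and let $S=\{j:g(A_j)>\lambda\}$. Take $x$ in the cube $\mathcal Q=[-D^{-1/2},D^{-1/2}]^D$. Apply Lemma C.2 to the points $(\pi_xA_j)_{j\in S}$ to obtain a function $\Psi$. It is $3$-Lipschitz and supported in the ball of radius $R+4$, so $\|\Psi\|_{L^1}\le C$.

Fix a real Schwartz function $\rho$ on $\mathbb R^D$ with integral $1$ and Fourier transform supported in the unit ball. Put $\Psi_N=\Psi*N^D\rho(N\,\cdot)$. Fourier inversion and Lemma C.1 give
$$\Big|\sum_j\nabla\Psi_N(\pi_xA_j)\cdot b_j\Big|\le CN^{D+1}e^{4N}\sqrt\varepsilon=CN^{D+1}e^{-4N}\le C\kappa. \tag{4}$$

**Step 2: its values at the heads.** We have $|\nabla\Psi_N|\le C$ everywhere. The absolute mass of the convolution kernel outside radius $r$ is at most $C(Nr)^{-2}=C\kappa$. By Lemma C.2, the vector $\nabla\Psi_N(\pi_xA_j)$ is therefore within $C\kappa$ of $v$ if $j\in S$. It is within $C\kappa$ of $0$ if $\pi_xA_j$ is $2r$-sparse, in the sense defined before that lemma. Thus (4) gives
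$$\Big|\sum_{j\in S}v\cdot b_j\Big|\le C\kappa+C\sum_{j\notin S}|b_j|\,\mathbf 1\{\pi_xA_j\text{ is not }2r\text{-sparse}\}.$$

**Step 3: averaging.** For $j\notin S$, the matrix $A_j$ is at distance at least $\lambda-g(A_j)$ from every matrix indexed by $S$. Average over $x\in\mathcal Q$ and use Lemma C.3:
$$\Big|\sum_{j\in S}v\cdot b_j\Big|\le C\kappa+C\sum_{j\notin S}|b_j|\min\Big(1,\frac{\kappa}{\lambda-g(A_j)}\Big).$$
Integrating over $\lambda\in[-1,1]$ yields
$$\Big|\sum_j(g(A_j)+1)\,v\cdot b_j\Big|\le C\kappa\log(1/\kappa)\le C\kappa^{3/4}=C\sqrt{h/N}.$$
Finally, the input with the single token $v$ gives $|\sum_jv\cdot b_j|\le\varepsilon\le\kappa$. This proves item 1. ∎

**Lemma C.1.** *Let $\mu$ be a head measure supported in $\{|A|\le R\}$ with $|\mu|(\mathcal M)\le2R$. Let $0<\varepsilon<1$, and suppose that all entries of $F(X;\mu)$ are bounded by $\varepsilon$ whenever the tokens lie in the unit ball. Then, for $|x|\le1$ and all $w$,*
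$$\Big|w\cdot\int e^{ix^\top Aw}d\mu(A)\Big|\le C|w|e^{4|w|}\sqrt\varepsilon .$$

*Proof.* Write $w=\xi w_0$ with $|w_0|=1$ and $\xi\ge0$. Put $m=m_{x,w_0}$ and $\sigma(t)=1/(1+e^{-t})$. Take the input consisting of the query $x$, $n_0$ copies of $0$ and $n_1$ copies of $w_0$. Let $n_0,n_1\to\infty$ with $n_1/n_0\to e^t$. The output at $x$ tends to
$$G(t)=\int\sigma(t+s)\,dm(s),$$
so $|G|\le\varepsilon$. Also $|G'(t)|\le Ce^{-|t|}$, since $m$ is supported in $[-R,R]$. The Fourier transform of the logistic density gives
$$\int G'(t)e^{-i\xi t}dt=\frac{\pi\xi}{\sinh\pi\xi}\int e^{i\xi s}dm(s).$$
Split the left side at $|t|=\log(1/\varepsilon)$ and integrate the inner part by parts. Its modulus is at most $C\varepsilon+2\xi\varepsilon\log(1/\varepsilon)\le C(1+\xi)\sqrt\varepsilon$. Hence $|\int e^{i\xi s}dm|\le Ce^{4\xi}\sqrt\varepsilon$. Multiplying by $\xi$ gives the claim. ∎

Given points $z_1,\dots,z_n\in\mathbb R^D$, with repetitions allowed, let $n(y,t)=\#\{j:|z_j-y|\le t\}$. Call $y$ *$r$-sparse* if $r\,n(y,t)\le t/8$ for all $t>0$. The next construction adapts Lipschitz truncation (Acerbi & Fusco, 1984) and the extension formula of McShane (1934).

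**Lemma C.2.** *For every unit vector $v$, there is a $3$-Lipschitz function $\Psi\colon\mathbb R^D\to\mathbb R$ such that:*

- *$\nabla\Psi=v$ on every open ball $B(z_j,r)$;*
- *$\Psi=0$ on $B(y,r)$ whenever $y$ is $2r$-sparse;*
- *$\Psi=0$ at every point whose distance from all the $z_j$ is at least $8nr$.*

*Proof.* Let $y$ be $r$-sparse. Then $|z_j-y|\ge8r$ for all $j$. Let $J_y$ be the union of the intervals $[\,|z_j-y|-r,\ |z_j-y|+r\,]$. If the $j$-th interval meets $[0,t]$, then $t\ge7r$ and $|z_j-y|\le2t$. So $J_y\cap[0,t]$ has length at most $2r\,n(y,2t)\le t/2$.

Let $d_y(z)$ be the length of $[0,|z-y|]\setminus J_y$. This function is $1$-Lipschitz and constant on each $B(z_j,r)$. It satisfies $d_y(y)=0$ and $2d_y(z)\ge|z-y|$. Define
$$G(z)=\inf_{y\ r\text{-sparse}}\big(v\cdot y+2d_y(z)\big),\qquad\Psi(z)=v\cdot z-G(z).$$
Then $G(z)\ge v\cdot z$, with equality at $r$-sparse points. Moreover, $G$ is $2$-Lipschitz and constant on each $B(z_j,r)$. Thus $\Psi$ is $3$-Lipschitz, has the first property, and vanishes at all $r$-sparse points.

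The points in the third property are $r$-sparse by definition. For the second property, let $y$ be $2r$-sparse and $|y'-y|\le r$. If $n(y',t)>0$, then $t+r\ge16r$. Hence $r\,n(y',t)\le r\,n(y,2t)\le t/8$, and $y'$ is $r$-sparse. ∎

**Lemma C.3.** *Suppose $|A_j-A|\ge d>0$ for $j=1,\dots,n$, and let $x$ be uniform in $\mathcal Q$. The probability that $\pi_xA$ is not $2r$-sparse for the points $\pi_xA_j$ is at most $Cnr/d$.*

*Proof.* Each $A_j-A$ has an entry of modulus at least $d/D$. Assign $j$ to the row $p$ of one such entry. Then
$$|\pi_xA_j-\pi_xA|\ge(d/D)\,|x_p-t_j|,$$
where $t_j$ depends only on the other coordinates of $x$.

If $\pi_xA$ is not $2r$-sparse, there are $t>0$ and a row $p$ such that more than $t/(16rD)$ indices assigned to $p$ satisfy $|x_p-t_j|\le Dt/d$. The Hardy–Littlewood maximal function of $\sum\delta_{t_j}$, summed over the indices assigned to $p$, then exceeds $d/(32rD^2)$ at $x_p$. With the other coordinates fixed, the weak $(1,1)$ inequality bounds the length of the set of such $x_p$ by $Cnr/d$. Summing over $p$ proves the lemma. ∎

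### C.2 Proof of Theorem 5.1, item 2

A planar rotation and a planar reflection are orthogonal in the Frobenius inner product, and both have norm $\sqrt2$. Hence $|A_s^+-A_{s'}^-|=2$. The function $g(A)=1-\min(2,\min_s|A-A_s^+|)$ equals $\pm1$ at $A_s^\pm$, so $d_{\rm head}\ge2\sqrt{D_v}\ge2$.

Let $A^\pm(\theta)$ be the same matrices with $\theta$ in place of $\theta_s$. Fix $X$ with tokens in the unit ball and put $G^\pm(\theta)=f(X;A^\pm(\theta))_{lc}$. For $c\le D_v$, the $(l,c)$ output of $U_h^\pm$ is the average of $G^\pm$ over the $\theta_s$. The other outputs are zero.

For uniform $\theta$, the vectors $A^+(\theta)^\top X_l$ and $A^-(\theta)^\top X_l$ are uniformly distributed on the same circle. By (1), $G^+$ and $G^-$ have the same mean.

It remains to apply the standard estimate for the trapezoidal rule (Trefethen & Weideman, 2014). Each attention score has the form $\alpha+\beta\cos(\theta-\theta')$, with real constants and $|\beta|\le1$. On the strip $|\operatorname{Im}\theta|\le\log3$, its imaginary part is at most $\sinh(\log3)=4/3$ in modulus. The real part of the softmax denominator is therefore at least $\cos(4/3)>1/5$ times the sum of the moduli of its terms.

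So $G^\pm$ is holomorphic and bounded by $5$ on the strip, and its $n$-th Fourier coefficient is at most $5\cdot3^{-|n|}$ in modulus. The average over the $\theta_s$ differs from the mean by at most $10\sum_{j\ge1}3^{-jh}\le15\cdot3^{-h}$. Adding the two errors gives the claim. ∎

## D Stable Polynomial NFNs

For tokens in the unit ball, the Hessian of $\Lambda_X$ is a covariance matrix of operator norm at most $1$. By (1), every entry of $A\mapsto f(X;A)$ is then $1$-Lipschitz and bounded by $1$. By the Arzelà–Ascoli theorem, weak-$*$ convergence of head measures with bounded supports and bounded total variation implies uniform convergence of their outputs on such inputs.

### D.1 Proof of Theorem 6.2, item 1

**Sufficiency.** Suppose that $I_{k,x,w,c}$ is not stable. Then there are $U_n,U_n'\in\mathcal U_R$ with $d_{\rm out}(U_n,U_n')\to0$ whose values under this map stay a fixed distance apart. A subsequence of $\mu^c_{U_n}-\mu^c_{U_n'}$ converges weak-$*$ to a head measure $\mu$ with $\int s^k\,dm_{x,w}(s)\ne0$.

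On the other hand, Lemma C.1 applies to $\mu$ for every $\varepsilon\in(0,1)$. So $m_{x,w}=0$, first for $|x|\le1$ and then for all $x$ by scaling. This is a contradiction.

**Necessity.** Let $I(U)=\sum_s\varphi(A_s,B_s)$ be stable, and let $\mathcal V$ be the cone of matrices of rank at most $D_k$.

*Step 1: linearity in $B$.* One head $(A,B)$ and $n$ heads $(A,B/n)$ define the same map. Hence $\varphi(A,B)=n\varphi(A,B/n)$ for $A\in\mathcal V$ and $\operatorname{rank}B\le D_v$. Letting $n\to\infty$, we may replace $\varphi$ by its part linear in $B$, say $\sum_c\psi^c(A)\cdot Be_c$. Fix $c$ and write $\psi=\psi^c$.

*Step 2: testing on loops.* Let $A\in\mathcal V$, and let $u$ be a nonzero vector in its column space. Let $\gamma$ be a circle about $0$ in the $(a,b)$ coordinate plane. All matrices $A+u\gamma(t)^\top$ lie in $\mathcal V$. Consider the layer with heads
$$\big(A+u\gamma(s/n)^\top,\ \tfrac1n\gamma'(s/n)e_c^\top\big),\qquad s=1,\dots,n .$$
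These layers lie in a fixed $\mathcal U_R$ and are Riemann sums of a loop. They therefore tend to the zero layer in $d_{\rm out}$. Stability gives $\int\psi(A+u\gamma^\top)\cdot\gamma'\,dt=0$. Apply Green's theorem and shrink the circle to obtain
$$\sum_pu_p\,(\partial_{pa}\psi_b-\partial_{pb}\psi_a)(A)=0 .$$
This also holds trivially if $u=0$ or $a=b$. Take $u=Ae_a$ and sum over $a$. We find that the field
$$(\mathcal D\psi)_b=\sum_{p,a}A_{pa}\,(\partial_{pa}\psi_b-\partial_{pb}\psi_a)$$
vanishes on $\mathcal V$. The operator $\mathcal D$ preserves degree and $\mathcal V$ is a cone, so the same holds for each homogeneous part of $\psi$. From now on, assume that $\psi$ is homogeneous of degree $k$.

*Step 3: the kernel of $\mathcal D$.* In the tensor notation of Appendix A.2, differentiation gives
$$\mathcal D[T]=\Big[\sum_{j=1}^k(1-\tau_j)T\Big].$$
Here $\sum_j\tau_j$ is a Jucys–Murphy element, and it preserves paired tensors. Each $1-\tau_j$ is symmetric and positive semidefinite. So $\mathcal D$ is diagonalizable, and its kernel consists of the paired tensors fixed by every $\tau_j$. These tensors are symmetric in both groups of indices. By polarization, their fields are spanned by the fields $(x^\top Aw)^kw$.

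*Step 4: the rank constraint.* The vector field $\sum_pA_{pa}\partial_{pb}$ generates the flow $A\mapsto A\exp(te_ae_b^\top)$, which preserves $\mathcal V$. Hence $\mathcal D$ maps fields vanishing on $\mathcal V$ to fields vanishing on $\mathcal V$.

Choose a polynomial $q$ with $\lambda q(\lambda)=1$ at every nonzero eigenvalue $\lambda$ of $\mathcal D$ in degree $k$. Then $\psi-q(\mathcal D)\mathcal D\psi$ lies in the kernel of $\mathcal D$ and agrees with $\psi$ on $\mathcal V$. By Step 3, $I$ is a linear combination of the maps $I_{k,x,w,c}$. ∎

### D.2 Proof of Theorem 6.2, item 2

Let $\mathcal K$ be the weak-$*$ closure of $\{(\mu_U^1,\dots,\mu_U^D):U\in\mathcal U_R\}$. It is compact and metrizable. By the observation at the start of this appendix, $d_{\rm out}$ extends to a continuous pseudometric on $\mathcal K$. A stable function therefore extends continuously to $\mathcal K$, and the extension takes equal values at points with $d_{\rm out}=0$.

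The maps $I_{k,x,w,c}$ are continuous on $\mathcal K$. Suppose that all of them agree at two points. For each column of the difference, every moment of every $m_{x,w}$ vanishes. These measures are compactly supported, so they are zero, and Proposition 3.1 gives $d_{\rm out}=0$.

The extended function is thus constant on the joint level sets of the maps $I_{k,x,w,c}$. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in them. ∎
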